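# Non-Stationary Source Separation Without Gaussianity: Three Observations per Block Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The large-sample theory of NSS-JD divides a multivariate series into a growing number of blocks of fixed length and takes the sources to be Gaussian. We ask how long the blocks must be if each source may have an arbitrary new distribution in every block. The answer is three. With three observations per block, the mixing matrix is identified unless two sources are Gaussian with proportional variances, in which case no block length identifies it. We give an estimator that is consistent and asymptotically normal at the square root rate. With two observations per block, no consistent estimator exists. With three, no finite collection of moments suffices, and NSS-JD itself can be inconsistent at every block length. The proof rests on a characterization of the normal law: if the residual vector of three conditionally i.i.d. observations has a uniformly distributed direction, then their conditional law is almost surely normal.

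## 1 Introduction

In linear blind source separation one observes

$$
X_t=AZ_t,\qquad t=1,\dots,T, \tag{1}
$$

where $A$ is an unknown invertible $p\times p$ matrix, $p\ge2$, and the components of $Z_t$ are independent. Non-stationary source separation (NSS) recovers $A$ from the way the sources change over time [7, 19]. The method NSS-JD cuts the series into $K$ blocks of length $s$ and jointly diagonalizes their covariance matrices.

Bachoc, Muehlmann, Nordhausen and Virta [2] proved that NSS-JD is consistent and asymptotically normal for Gaussian sources when $K\to\infty$ and $s\ge2$ stays fixed. Both the means and the variances may change from block to block. They regard Gaussianity as a device for the proofs. It does more than that, however, because it ties the fourth moments of a block to its variances. Without this tie, changes of variance can be confused with changes of shape and location, and a short block cannot resolve them. This leads to our question. *If the distribution of each source may change arbitrarily between blocks, how many observations per block are needed to separate the sources?*

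Most identifiability results for NSS take the distribution or covariance matrix of each block to be known [14, 18], and the finite-sample guarantees of [4] concern long Gaussian blocks. Methods for sources with dependent variances [13, 16] need only pairs of observations, but they require a known constant mean. The results of [17] identify $A$ from a moment tensor under a genericity condition. One might also try to recover the distribution of the block laws. Three observations per block do this for finite mixtures with linearly independent components [1], but a general mixture of $m$ laws needs $2m-1$ observations [21], and our $m$ is unlimited.

Standard tools give the upper bound four. If $X_1,\dots,X_4$ are i.i.d. with covariance matrix $\Sigma$, then

$$
\mathbb E\big[(X_1-X_2)(X_1-X_2)^\top\otimes(X_3-X_4)(X_3-X_4)^\top\big]=4\,\Sigma\otimes\Sigma, \tag{2}
$$

so the population criterion of joint diagonalization can be estimated without bias.

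We prove that the correct number is three. Blocks of length three identify everything about $A$ that infinitely long blocks would, and they permit $\sqrt K$-consistent estimation. Blocks of length two do not identify $A$. Moreover, no moment identity such as (2) can explain the case $s=3$.

The proof has two steps. First, two competing mixing matrices generate an infinite group of reflections, which forces the residuals of a block to be rotationally invariant. Second, we show that this invariance forces normality, by multiplying a Laplace transform by its two rotations through cube roots of unity. The second step strengthens two classical characterizations of the normal law, due to Zinger [22] and Smith [20].

Section 2 describes the model and the estimator. Section 3 states the assumptions and the positive results, Section 4 the negative ones, and Section 5 concludes. The limiting covariance matrix is given in Appendix A, and the proofs are in Appendices B–G.

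## 2 Distribution-free non-stationary source separation

### 2.1 Model

Let $T=Ks$ in (1). In block $i$, the $s$ source vectors are i.i.d. with law

$$
\mu_i=\mu_i^{(1)}\otimes\dots\otimes\mu_i^{(p)}.
$$

The laws $\mu_i^{(k)}$ are unknown and unrelated to each other. We write $\lambda_{ik}$ for the variance of $\mu_i^{(k)}$. Throughout, a point mass counts as a normal law with variance zero.

The population version of the model is a distribution $\Pi$ of a random product measure $\mu=\mu^{(1)}\otimes\dots\otimes\mu^{(p)}$. A block is generated by drawing $\mu$ from $\Pi$ and then drawing $s$ i.i.d. vectors from $\mu$. We use three terms.

- $\Pi$ is *proper* if no $\mu^{(k)}$ is almost surely a point mass.
- Sources $k\ne l$ are *confounded* if, for some constant $c>0$, the laws $\mu^{(k)}$ and $\mu^{(l)}$ are almost surely normal with $\operatorname{Var}\mu^{(k)}=c\operatorname{Var}\mu^{(l)}$.
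- $\Pi$ is *separable* if it is proper and no two sources are confounded.

Two confounded sources can be rescaled and rotated without losing their independence in any block. No block length can therefore separate them.

### 2.2 Estimate of the unmixing matrix

Let $s\ge3$. For three distinct times $a,b,c$ in one block, put

$$
U=X_c-\frac{X_a+X_b}{2},\qquad V=\frac{\sqrt3}{2}(X_a-X_b).
$$

These vectors do not depend on the block mean. Let $\hat P_K$ be the empirical distribution of $(U,V)$ over all blocks and all ordered triples, and let $\hat\varphi_K(u,v)$ be its characteristic function.

Given a candidate unmixing matrix $W$, exchange the values of the $j$th estimated source at times $a$ and $b$, and mix again. This replaces $(U,V)$ by $(U,R_j(W)V)$, where

$$
R_j(W)=W^{-1}J_jW,\qquad J_j=I_p-2e_je_j^\top .
$$

For $W=A^{-1}$, the exchange preserves the distribution of every block. We therefore consider

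$$
g_K(W)=\sum_{j=1}^p\int\big|\hat\varphi_K(u,R_j(W)^\top v)-\hat\varphi_K(u,v)\big|^2\,\gamma(du,dv), \tag{3}
$$

where $\gamma$ is the standard normal distribution on $\mathbb R^{2p}$. Each term is a squared maximum mean discrepancy with Gaussian kernel [12] and can be evaluated as a double sum. Characteristic function criteria for i.i.d. data appear in [6, 11].

Let $\mathcal W$ be the set of invertible matrices with rows of unit length. Our estimate is any measurable $\hat W_K\in\mathcal W$ satisfying

$$
g_K(\hat W_K)\le\inf_{W\in\mathcal W}g_K(W)+K^{-2}. \tag{4}
$$

When discussing this estimate, we scale the sources so that $A^{-1}\in\mathcal W$.

## 3 Identifiability and large-sample properties

### 3.1 Assumptions

**Condition 1.** *Within block $i$, the source vectors are i.i.d. with the product law $\mu_i$.*

Some such structure is needed once Gaussianity is removed. Take $Z_t$ i.i.d. uniform on the unit ball, and condition on the absolute values of all coordinates. The result is a family of independent sources with time-varying variances. Yet the unconditional law of the data is the same for all orthogonal $A$.

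**Condition 2.** *There is a fixed $L$ such that any two collections of blocks whose index sets are at distance at least $L$ are independent.*

This is the finite dependence assumption of [2], in the form appropriate for non-Gaussian variables.

**Condition 3.** *The variances satisfy $\lambda_{ik}\le\bar\lambda<\infty$ for all $i,k$.*

No restriction is placed on the means. Let $\mu_i^\circ$ be $\mu_i$ translated to have mean zero, and put $\Pi_K=K^{-1}\sum_{i\le K}\delta_{\mu_i^\circ}$. The centered product laws with variances at most $\bar\lambda$ form a weakly compact set, so $(\Pi_K)$ is relatively compact.

**Condition 4.** *Every limit point of $(\Pi_K)$ is separable.*

This allows the sources to be distinguished by non-stationarity, by non-Gaussianity, or by both. For comparison with [2], call a sequence $(\mu_i)$ *well separated* if the following hold:

1. its central moments of each order are bounded;
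2. the averages $K^{-1}\sum_{i\le K}\lambda_{ik}$ have the same positive limit for all $k$;
3. for some $\delta>0$, a set of blocks of positive lower density has $\lambda_{ik}\ge\delta$ and $|\lambda_{ik}-\lambda_{il}|\ge\delta$ for all $k\ne l$.

The last two requirements correspond to the normalization and to Condition 5 in [2]. A well separated sequence satisfies Conditions 3 and 4. Indeed, the first requirement lets variances pass to weak limits. The second makes each limit point proper and forces $c=1$ for a confounded pair, which the third excludes.

### 3.2 Identifiability

Write $\omega=e^{2\pi\mathrm i/3}$. For real $y_1,y_2,y_3$, the number

$$
\zeta(y)=\omega y_1+\omega^2y_2+y_3=\Big(y_3-\frac{y_1+y_2}2\Big)+\mathrm i\,\frac{\sqrt3}2(y_1-y_2)
$$

represents the residual vector $(y_t-\bar y)_{t\le3}$, and $\sum_t(y_t-\bar y)^2=\frac23|\zeta(y)|^2$.

**Theorem 5.** *Let $\nu$ be a random probability measure on $\mathbb R$, and let $Y_1,Y_2,Y_3$ be i.i.d. from $\nu$ given $\nu$. Suppose that, on the event $\zeta(Y)\ne0$, the argument of $\zeta(Y)$ is uniformly distributed. Then $\nu$ is almost surely normal.*

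The hypothesis concerns the unconditional law of the triple. No moments or densities are assumed.

Smith [20] reaches this conclusion for an infinite sequence that has centered spherical symmetry at every sample size. For non-random $\nu$, Zinger [22] answered a question of Kolmogorov by showing that uniformity of the studentized residual vector of $n\ge6$ observations implies normality; see also [15, Chapter 13]. Projecting that vector onto the contrasts of the first three observations, Theorem 5 gives the conclusion for every $n\ge3$, and for mixtures. We know of no earlier proof for $n=3$ without regularity assumptions.

**Theorem 6.** *Let $\Pi$ be proper, let $Z$ be a $p\times3$ block generated from $\Pi$, and let $C$ be invertible. The following are equivalent.*

*(a) The law of $CZ$ is unchanged when the entries of any one row are permuted.*

*(b) $CZ$ has the law of a block generated from some distribution of product measures.*

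*(c) For $\Pi$-almost every $\mu$, the image of $\mu$ under $C$ is a product measure.*

*If $\Pi$ is separable, these statements hold exactly when $C$ has one nonzero entry in each row and column.*

Statement (b) says that $C$ appears to separate the sources when three observations per block are seen. Statement (c) says that it does separate them. When $\Pi$ is a point mass, the last assertion is the usual identifiability theorem of independent component analysis [8].

The theorem does not come from a test of independence, because triples cannot in general detect dependence within blocks. Let $\nu_+$ and $\nu_-$ be strictly positive product laws on $\{0,1\}^2$ that differ in both marginals, and consider

$$
\nu_w=\tfrac{1+w}2\,\nu_++\tfrac{1-w}2\,\nu_- .
$$

This is a probability measure for $|w|$ near one, and it is a product only if $|w|=1$. Nevertheless, $\mathbb E\,\nu_w^{\otimes3}$ is the same for all symmetric distributions of such $w$ with $\mathbb Ew^2=1$.

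### 3.3 Consistency and limiting normality

**Theorem 7.** *Let $s\ge3$ and assume Conditions 1–4. For any estimates satisfying (4), there are signed permutation matrices $\hat G_K$ such that $\hat G_K\hat W_K\to A^{-1}$ in probability.*

**Theorem 8.** *Under the same assumptions, the law $Q_K$ of $\sqrt K(\hat G_K\hat W_K-A^{-1})$ satisfies*

$$
d_w\big(Q_K,\mathcal N(0,\Sigma_K)\big)\to0 .
$$

*Here $d_w$ metrizes weak convergence, and the matrices $\Sigma_K$, given in Appendix A, are bounded as $K\to\infty$.*

As in [2], the approximating law depends on $K$, since the block distributions need not stabilize.

## 4 Counterexamples

All examples in this section have independent blocks and well separated laws. The first shows that the block length in Section 3 is optimal.

**Theorem 9.** *Let $s=2$ and $p\ge2$. There are two mixing matrices $A_0,A_1$, not related by scaling and permutation of columns, and two separable distributions $\Pi^0,\Pi^1$, which give the same law of an observed block. Moreover, no estimator recovers $A^{-1}$ consistently, up to scaling and permutation of rows, for every $A$ and every well separated sequence.*

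The example uses varying block means. If the means are known to be zero, then $X_1X_1^\top\otimes X_2X_2^\top$ can replace the statistic in (2).

The next result distinguishes blocks of length three from longer ones.

**Theorem 10.** *Let $s=3$ and $p\ge2$. For every $r$ there is a well separated sequence such that the block averages of all monomials of degree at most $r$ in the $3p$ observed entries converge almost surely to limits that are the same for every orthogonal $A$.*

Finally, the consistency theorem of [2] needs Gaussianity at every fixed block length.

**Theorem 11.** *For every $s\ge2$ there is a well separated sequence of uniform sources, with $p=2$ and $A=I_2$, for which NSS-JD converges in probability to a rotation through $\pi/4$, up to scale, order and signs.*

## 5 Conclusion

When the source distributions change freely between blocks, separation is impossible with two observations per block. It is possible at the square root rate with three, although no fixed collection of moments achieves it. From four observations onwards, the moment identity (2) becomes available.

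We have not studied the efficiency of (4), or algorithms for minimizing the non-convex criterion (3). Unlike [2], we also exclude serial dependence within a block. The example after Condition 1 shows that some restriction within blocks is unavoidable, and it would be useful to know the shortest sufficient block for autoregressive sources with arbitrary innovations.

## A Limiting covariance matrix

Regard $\mathcal L=L^2(\gamma;\mathbb C^p)$ as a real Hilbert space. Let $\psi_i\in\mathcal L$ have as its $j$th component the average, over the ordered triples in block $i$, of

$$
(u,v)\mapsto e^{\mathrm i(u^\top U+v^\top R_j(A^{-1})V)}-e^{\mathrm i(u^\top U+v^\top V)} .
$$

Each $\psi_i$ has mean zero and norm at most $2\sqrt p$. Put $\varphi_K=\mathbb E\hat\varphi_K$. Define a linear map $\Gamma_K$ from the $p\times p$ matrices with zero diagonal into $\mathcal L$ by

$$
(\Gamma_K\Theta)_j(u,v)=v^\top A(J_j\Theta J_j-\Theta)A^{-1}\nabla_v\varphi_K(u,v). \tag{5}
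$$

By Lemma 15, this map is injective for large $K$. Set

$$
\tilde\Theta_K=-(\Gamma_K^*\Gamma_K)^{-1}\Gamma_K^*\Big(\frac1K\sum_{i=1}^K\psi_i\Big). \tag{6}
$$

Then $\Sigma_K$ is the covariance matrix of the vectorization of

$$
\sqrt K\,\big\{\tilde\Theta_K-\operatorname{diag}(\tilde\Theta_KA^{-1}A^{-\top})\big\}A^{-1}.
$$

## B Organization and notation

Appendix C proves Theorem 5, and Appendix D deduces Theorem 6. Appendices E and F prove Theorems 7 and 8. Appendix G constructs the counterexamples.

We identify $\mathbb C$ with $\mathbb R^2$. Exchanging $y_1$ and $y_2$ conjugates $\zeta(y)$, and a cyclic permutation multiplies it by $\omega^{\pm1}$. The three transpositions thus act as reflections. Their unit normals $r_1,r_2,r_3$ can be chosen with mutual inner products $-1/2$. This representation of $S_3$ is absolutely irreducible.

Applying $\zeta$ to each row of a $p\times3$ matrix $Z$ gives a vector $\zeta(Z)=(\zeta_1,\dots,\zeta_p)\in\mathbb R^p\otimes\mathbb R^2$, and $\zeta(CZ)=(C\otimes I_2)\zeta(Z)$. For an observed triple, this vector is $(U,V)$. Matrices acting on this space are divided into $2\times2$ blocks indexed by pairs of sources. We write $hP$ for the image of a measure $P$ under a map $h$.

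## C A characterization of the normal law

*Proof of Theorem 5.* Fix a probability measure $\nu$, a location $m\in\mathbb R$ and a scale $\sigma>0$. Put $\eta_t=\sigma Y_t-m$, let $\eta$ denote one such variable, and define

$$
G(z)=\mathbb E_\nu\, e^{z\eta-\eta^2/2},\qquad F(z)=G(z)G(\omega z)G(\omega^2z).
$$

The function $G$ is entire, is positive on $\mathbb R$, and satisfies $|G(z)|\le e^{|z|^2/2}$. For real $z$ we have $G(\omega^2z)=\overline{G(\omega z)}$, so $F(z)\ge0$. We will show that $F$ is constant for almost every $(\nu,m,\sigma)$.

*Step 1: a differential inequality.* For real $z$, let

$$
D(z)=\mathbb E_\nu\Big[(\eta_1-\eta_3)(\eta_2-\eta_3)\,e^{z\zeta(\eta)-(\eta_1^2+\eta_2^2+\eta_3^2)/2}\Big]. \tag{7}
$$

Integrating out $\eta_1$ and $\eta_2$ gives

$$
D(z)=\mathbb E_\nu\Big[e^{z\eta-\eta^2/2}\,\big|G'(\omega z)-\eta G(\omega z)\big|^2\Big]\ge0 .
$$

The function $F$ is the expectation in (7) without the factor $(\eta_1-\eta_3)(\eta_2-\eta_3)$. Since $\zeta(\eta)=\omega(\eta_1-\eta_3)+\omega^2(\eta_2-\eta_3)$, differentiation gives

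$$
F'(z)=2\operatorname{Re}\Big\{\omega\,\overline{G(\omega z)}\;\mathbb E_\nu\big[e^{z\eta-\eta^2/2}\big(G'(\omega z)-\eta G(\omega z)\big)\big]\Big\}.
$$

By the Cauchy–Schwarz inequality,

$$
|F'(z)|\le2|G(\omega z)|\sqrt{G(z)D(z)}=2\sqrt{F(z)D(z)},\qquad z\in\mathbb R. \tag{8}
$$

*Step 2: averaging.* Write $\zeta=\zeta(Y)$, so that $\zeta(\eta)=\sigma\zeta$. Direct calculation gives

$$
(Y_1-Y_3)(Y_2-Y_3)=\tfrac13\big(|\zeta|^2+\zeta^2+\bar\zeta^2\big),
$$

$$
\int_{\mathbb R}e^{-(\eta_1^2+\eta_2^2+\eta_3^2)/2}\,dm=\sqrt{2\pi/3}\;e^{-\sigma^2|\zeta|^2/3}.
$$

Integrate (7) with respect to $dm\,d\sigma/\sigma$ and the law of $\nu$. The event $\zeta=0$ contributes nothing. On its complement, substitute $r=\sigma|\zeta|$ and use the uniformity of $\arg\zeta$. With $c_0=\frac13\sqrt{2\pi/3}\;\mathbb P(\zeta\ne0)$, we obtain

$$
\begin{aligned}
\mathbb E\int_0^\infty\!\!\int_{\mathbb R}D(z)\,dm\,\frac{d\sigma}\sigma
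&=c_0\int_0^\infty re^{-r^2/3}\int_0^{2\pi}\big(1+e^{2\mathrm i\theta}+e^{-2\mathrm i\theta}\big)e^{zre^{\mathrm i\theta}}\frac{d\theta}{2\pi}\,dr\\
&=c_0\int_0^\infty re^{-r^2/3}\Big(1+\frac{z^2r^2}2\Big)dr .
\end{aligned}
$$

Fubini's theorem applies because $\int_0^\infty re^{-r^2/3+|z|r}dr<\infty$. The right side is $O(1+z^2)$. Since $D\ge0$, Tonelli's theorem shows that

$$
\int_{\mathbb R}\frac{D(z)}{(1+z^2)^2}\,dz<\infty \tag{9}
$$

for almost every $(\nu,m,\sigma)$. For almost every $\nu$ we may therefore fix $(m,\sigma)$ satisfying (9).

*Step 3: growth.* By (8), the derivative of $\sqrt{1+F}$ on $\mathbb R$ is at most $\sqrt D$ in absolute value. Together with (9) and the Cauchy–Schwarz inequality, this gives

$$
0\le F(z)\le c_1(1+|z|)^5,\qquad z\in\mathbb R .
$$

Since $F(\omega z)=F(z)$, we can write $F(z)=f(z^3)$ with $f$ entire. Then

$$
|f(w)|\le e^{3|w|^{2/3}/2}\ \text{ on }\mathbb C,\qquad 0\le f(w)\le c_2(1+|w|)^{5/3}\ \text{ on }\mathbb R .
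$$

By the Phragmén–Lindelöf principle, a function that is holomorphic and of order less than one in a closed half-plane, and bounded on its boundary, is bounded. Apply this to $f(w)/(w+\mathrm i)^{5/3}$ in the upper half-plane and to $f(w)/(w-\mathrm i)^{5/3}$ in the lower one. It follows that $f(w)=O(|w|^{5/3})$ in the whole plane. Hence $f$ is a polynomial of degree at most one. It is nonnegative on $\mathbb R$, so it is constant, with value $G(0)^3>0$.

*Step 4: conclusion.* The function $G$ therefore has no zeros. As in the proof of Cramér's decomposition theorem [9], Hadamard's factorization theorem shows that $G$ is the exponential of a polynomial of degree at most two. Thus the law of $\eta$, weighted by $e^{-\eta^2/2}$, is proportional to a normal law. Removing the weight, $\nu$ is either a point mass or has a density that is the exponential of a polynomial of degree at most two. Since $\nu$ is a probability measure, it is normal. ∎

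## D Identifiability

Fix a proper $\Pi$, and let $P$ be the law of $\zeta(Z)$. Let $H$ be the set of linear maps $h$ with $hP=P$. It contains the group $S_3^p$ of separate permutations of the rows. A law is called *full* if no proper linear subspace carries it. The compactness argument below is that of the convergence of types theorem [5].

**Lemma 12.** *(i) If $Q_n$ converges weakly to a full law $Q$ and $(h_nQ_n)$ is tight, then the linear maps $h_n$ are bounded.*

*(ii) The law $P$ is full, and $H$ is a compact group. The sources can be rescaled so that $H\subset O(2p)$.*

*Proof.* For (i), suppose that $\|h_n\|\to\infty$ and $h_n/\|h_n\|\to h\ne0$ along a subsequence. Tightness gives $hQ=\delta_0$, which contradicts fullness.

The $p$ coordinate planes are pairwise inequivalent irreducible representations of $S_3^p$. The span of the support of $P$ is invariant, so it is a sum of coordinate planes. By properness, every $\zeta_k$ is nonzero with positive probability. Hence $P$ is full, and each element of $H$ is invertible. The group $H$ is closed, and it is bounded by (i).

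A compact group preserves an inner product. By Schur's lemma, an $S_3^p$-invariant inner product has the form $\sum_kd_k|\zeta_k|^2$. Rescaling the sources makes all $d_k$ equal to one. ∎

We use this scaling in the rest of this appendix. It affects neither confounding nor whether a block of a matrix vanishes. Let $\mathfrak h$ be the Lie algebra of $H$.

**Lemma 13.** *If an element of $\mathfrak h$ has a nonzero $(k,l)$ block, with $k\ne l$, then $\mu^{(k)}$ and $\mu^{(l)}$ are almost surely normal with equal variances.*

*Proof.* Decompose

$$
\mathfrak{so}(2p)=\bigoplus_k\mathfrak{so}(2)_k\ \oplus\ \bigoplus_{k<l}\mathfrak m_{kl},
$$

where $\mathfrak m_{kl}$ consists of the skew-symmetric matrices supported on blocks $(k,l)$ and $(l,k)$. Under conjugation by $S_3^p$, the space $\mathfrak m_{kl}$ is the tensor product of the planar representations of the $k$th and $l$th factors. It is irreducible and is inequivalent to every other summand.

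Since $\mathfrak h$ is invariant under this conjugation, the hypothesis implies $\mathfrak m_{kl}\subset\mathfrak h$. Brackets of elements of $\mathfrak m_{kl}$ span $\mathfrak{so}(2)_k\oplus\mathfrak{so}(2)_l$. The law of $(\zeta_k,\zeta_l)$ is therefore invariant under $SO(4)$.

In particular, $\zeta_k$ and $\zeta_l$ are each rotationally invariant. By Theorem 5, $\mu^{(k)}$ and $\mu^{(l)}$ are almost surely normal, with random variances $\lambda_k$ and $\lambda_l$, say. The characteristic function of $(\zeta_k,\zeta_l)$ at $(a,b)\in\mathbb R^2\times\mathbb R^2$ is

$$
\mathbb E\exp\big\{-\tfrac34(\lambda_k|a|^2+\lambda_l|b|^2)\big\}.
$$

It depends only on $|a|^2+|b|^2$. Consequently $\mathbb Ee^{-2\lambda_k}=\mathbb Ee^{-\lambda_k-\lambda_l}=\mathbb Ee^{-2\lambda_l}$, and so $\mathbb E(e^{-\lambda_k}-e^{-\lambda_l})^2=0$. ∎

The next argument is related to the fact that an infinite irreducible reflection group is dense in the orthogonal group [10].

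**Lemma 14.** *Let $C$ be invertible, and suppose that the law of $\zeta(CZ)$ is invariant under complex conjugation of each coordinate separately. Then the rows of $C$ are orthogonal. If $C_{jk}C_{jl}\ne0$ for some $k\ne l$, the conclusion of Lemma 13 holds for $k,l$.*

*Proof.* The law of $\zeta(CZ)$ is also invariant under simultaneous permutations of the three columns. Together with the separate conjugations, these generate $S_3^p$. Hence

$$
(C\otimes I_2)^{-1}S_3^p\,(C\otimes I_2)\subset H\subset O(2p).
$$

The quadratic form $y\mapsto|(C^{-1}\otimes I_2)y|^2$ is thus $S_3^p$-invariant, which makes $CC^\top$ diagonal. Rescale the rows $c_1,\dots,c_p$ of $C$ to have unit length. Then $H$ contains the reflections with unit normals $e_k\otimes r_a$ and $c_j\otimes r_b$.

Suppose that $C_{jk}C_{jl}\ne0$, and put $x=C_{jk}$, so that $0<|x|<1$. Let $\alpha$ and $\beta$ be the angles that $n=e_k\otimes r_1$ makes with $c_j\otimes r_1$ and $c_j\otimes r_2$. Then

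$$
\cos\alpha=x,\qquad\cos\beta=-x/2 .
$$

Suppose both angles were rational multiples of $\pi$. The second equation would make $x$ an algebraic integer. The first would place all its algebraic conjugates in $[-1,1]$. Their product would then be a nonzero integer of absolute value less than one, which is impossible.

For some $b\in\{1,2\}$, the angle between $n$ and $\tilde n=c_j\otimes r_b$ is therefore an irrational multiple of $\pi$. The product of the two reflections generates a dense group of rotations of the plane spanned by $n$ and $\tilde n$. Since $H$ is closed, $n\tilde n^\top-\tilde nn^\top\in\mathfrak h$. The $(k,l)$ block of this matrix is $C_{jl}\,r_1r_b^\top\ne0$, so Lemma 13 applies. ∎

*Proof of Theorem 6.* Clearly (c) implies (b), and (b) implies (a). Assume (a), so that Lemma 14 applies.

Join two sources if they occur in a common row of $C$. On each connected component with at least two sources, $\mu$ is almost surely normal with covariance a multiple of the identity. The rows supported on that component are orthogonal, so they give independent outputs. A component with one source supports exactly one row. Different components are independent under $\mu$. This proves (c).

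If $\Pi$ is separable, no row can have two nonzero entries. Invertibility then gives one nonzero entry in each row and column. The converse is immediate. ∎

## E Consistency

*Proof of Theorem 7.* The block contributions are bounded and finitely dependent, so $\|\hat\varphi_K-\varphi_K\|_{L^2(\gamma)}=O_p(K^{-1/2})$. For the same reason,

$$
g_K(\hat W_K)\le\Big\|\frac1K\sum_{i=1}^K\psi_i\Big\|^2+K^{-2}=O_p(K^{-1}). \tag{10}
$$

Every subsequence has a further subsequence along which both quantities tend to zero almost surely and $\Pi_K$ converges to a separable $\Pi$. Let $P$ be the corresponding law from Appendix D, in the original scaling, and put $P^X=(A\otimes I_2)P$. This law is full. The map $\mu\mapsto\mu^{\otimes3}$ is weakly continuous, so $\varphi_K$ converges pointwise to the characteristic function of $P^X$.

Write $T_j(W)(U,V)=(U,R_j(W)V)$. Convergence of characteristic functions in $L^2(\gamma)$ to a characteristic function implies weak convergence. Almost surely along the subsequence, therefore,

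$$
\hat P_K\to P^X,\qquad T_j(\hat W_K)\hat P_K\to P^X,\quad j=1,\dots,p .
$$

By Lemma 12(i), the matrices $R_j(\hat W_K)$ are bounded. For $W\in\mathcal W$ we have $\|I_p-R_j(W)\|=2\|W^{-1}e_j\|$. Hence $\hat W_K^{-1}$ is bounded too.

Every limit point $W$ of $\hat W_K$ thus belongs to $\mathcal W$ and satisfies $T_j(W)P^X=P^X$ for all $j$. Lemma 14, applied to $C=WA$, shows that $WA$ has one nonzero entry in each row and column. Since $W$ and $A^{-1}$ have unit rows, $WA$ is a signed permutation matrix. The distance from $\hat W_K$ to the signed row permutations of $A^{-1}$ therefore tends to zero in probability. ∎

## F Asymptotic normality

**Lemma 15.** *The maps $\Gamma_K$ are bounded, and the smallest eigenvalue of $\Gamma_K^*\Gamma_K$ is bounded away from zero for large $K$.*

*Proof.* Condition 3 bounds $\nabla_v\varphi_K$ uniformly, which gives the first assertion.

Suppose the second fails. Along a subsequence we then have $\Pi_K\to\Pi$ and $\Gamma_K\Theta_K\to0$, where $\Theta_K\to\Theta\ne0$. Let $\varphi$ be the characteristic function of the corresponding law $P^X$. The second moments are bounded, so $\nabla_v\varphi_K\to\nabla_v\varphi$ pointwise and boundedly.

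Put $N_j=A(J_j\Theta J_j-\Theta)A^{-1}$. By (5) and continuity, $v^\top N_j\nabla_v\varphi(u,v)=0$ for all $u,v$. Hence $\varphi(u,e^{tN_j^\top}v)$ is constant in $t$. In source coordinates, this says that

$$
(J_j\Theta J_j-\Theta)\otimes\operatorname{diag}(0,1)\in\mathfrak h .
$$

For $k\ne j$, the $(j,k)$ block of this matrix is $-2\Theta_{jk}\operatorname{diag}(0,1)$. Since $\Pi$ is separable, Lemma 13 gives $\Theta_{jk}=0$. Thus $\Theta=0$, a contradiction. ∎

*Proof of Theorem 8.* For a small matrix $\Theta$ with zero diagonal, let $W(\Theta)$ be $(I_p+\Theta)A^{-1}$ with its rows normalized. This parametrizes a neighborhood of $A^{-1}$ in $\mathcal W$, and

$$
W(\Theta)=A^{-1}+\big\{\Theta-\operatorname{diag}(\Theta A^{-1}A^{-\top})\big\}A^{-1}+O(\|\Theta\|^2). \tag{11}
$$

By Theorem 7, with probability tending to one we have $\hat G_K\hat W_K=W(\hat\Theta_K)$, where $\hat\Theta_K=o_p(1)$. The criterion $g_K$ is invariant under signed row permutations.

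Write $g_K(W(\Theta))=\|\Psi_K(\Theta)\|^2$, where $\Psi_K(\Theta)\in\mathcal L$ collects the differences in (3). Then $\Psi_K(0)=K^{-1}\sum_i\psi_i$. Let $\rho_i$ be the largest value of $|V|$ in block $i$, so that $\sup_i\mathbb E\rho_i^2<\infty$. Near zero, the first and second derivatives of the contribution of block $i$ have norms $O(\rho_i)$ and $O(1+\rho_i^2)$.

The derivative of $R_j(W(\Theta))$ at zero is $\Theta\mapsto A(J_j\Theta-\Theta J_j)A^{-1}$. Using the invariance under $V\mapsto R_j(A^{-1})V$, we find that the expected derivative of $\Psi_K$ at zero is $\Gamma_K$. Finite dependence now gives, uniformly near zero,

$$
\Psi_K(\Theta)=\Psi_K(0)+\Gamma_K\Theta+O_p\big(K^{-1/2}\|\Theta\|+\|\Theta\|^2\big). \tag{12}
$$

Together with (10) and Lemma 15, this implies $\hat\Theta_K=O_p(K^{-1/2})$.

The matrix $\tilde\Theta_K$ in (6) minimizes $\|\Psi_K(0)+\Gamma_K\Theta\|^2$ and is also $O_p(K^{-1/2})$. By (4), (12) and orthogonality of the least squares residual,

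$$
K^{-2}\ge\|\Psi_K(\hat\Theta_K)\|^2-\|\Psi_K(\tilde\Theta_K)\|^2=\|\Gamma_K(\hat\Theta_K-\tilde\Theta_K)\|^2+o_p(K^{-1}).
$$

Therefore $\hat\Theta_K=\tilde\Theta_K+o_p(K^{-1/2})$.

Finally, $\tilde\Theta_K$ is an average of centered, uniformly bounded, $L$-dependent matrices. The covariance of $\sqrt K\tilde\Theta_K$ is thus bounded. Along any subsequence on which it converges, the central limit theorem for finitely dependent triangular arrays [3] applies to each linear functional with positive limiting variance. The other linear functionals tend to zero in probability. The Cramér–Wold device and (11) complete the proof. ∎

## G Construction of the counterexamples

*Proof of Theorem 9.* First let $p=2$. We match the laws of the difference of the two observations, and then the laws of the whole block.

Let $b=\frac12(\delta_0+\delta_1)$, and define

$$
N=\mathcal N(0,5),\qquad B=N*b,\qquad M=N*\tfrac12(5\delta_0-4\delta_1+\delta_2),
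$$

$$
\tilde N=\mathcal N(0,5/2),\qquad\tilde B=\tilde N*b .
$$

The density of $M$ relative to $N$ at $x$ is $\frac12(5-4t+e^{-1/5}t^2)$, where $t=e^{(2x-1)/10}$. It is positive because $e^{-1/5}>4/5$. Hence $M$ is a probability measure. Consider the following two models.

| Mixing matrix | Source laws | Probabilities |
|---|---|---|
| $A_0=I_2$ | $M\otimes N,\ N\otimes M,\ B\otimes B$ | $\frac1{50},\ \frac1{50},\ \frac{48}{50}$ |
| $A_1$, with rows $(1,1)$ and $(1,-1)$ | $\tilde B\otimes\tilde N,\ \tilde N\otimes\tilde B,\ \tilde B\otimes\tilde B,\ \tilde N\otimes\tilde N$ | $\frac2{50},\ \frac2{50},\ \frac{20}{50},\ \frac{26}{50}$ |

Put $\alpha=1-\cos u$, $\beta=1-\cos v$, $\tilde\alpha=1-\cos(u+v)$ and $\tilde\beta=1-\cos(u-v)$. The characteristic function of $X_1-X_2$ at $(u,v)$ is $\frac1{50}e^{-5(u^2+v^2)}$ multiplied by

$$
(1+2\alpha+5\alpha^2)+(1+2\beta+5\beta^2)+48(1-\tfrac\alpha2)(1-\tfrac\beta2)
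$$

in the first model, and by

$$
2(1-\tfrac{\tilde\alpha}2)+2(1-\tfrac{\tilde\beta}2)+20(1-\tfrac{\tilde\alpha}2)(1-\tfrac{\tilde\beta}2)+26
$$

in the second. We have $\tilde\alpha+\tilde\beta=2(\alpha+\beta-\alpha\beta)$ and $\tilde\alpha\tilde\beta=(\alpha-\beta)^2$. Both expressions therefore equal

$$
50-22(\alpha+\beta)+5(\alpha^2+\beta^2)+12\alpha\beta .
$$

Let $q$ be the common density of $X_1-X_2$.

In either model, let $f_a$ be the possible densities of an observation, and let $\pi_a$ be their probabilities. For $m\in\mathbb R^2$, define the probability density

$$
f_{a,m}(x)=c_{a,m}^{-1}\,f_a(x-m)\,e^{-|x|^2/2}.
$$

Both mixing matrices have orthogonal columns, so $f_{a,m}$ is still a product in the relevant source coordinates. Draw $(a,m)$ with density proportional to $\pi_ac_{a,m}^2$. A block then has density proportional to

$$
\sum_a\pi_a\int c_{a,m}^2f_{a,m}(x_1)f_{a,m}(x_2)\,dm=q(x_1-x_2)\,e^{-(|x_1|^2+|x_2|^2)/2}.
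$$

This function is integrable and is the same in the two models. This defines $\Pi^0$ and $\Pi^1$.

We next check that an i.i.d. sequence from either distribution is almost surely well separated.

1. Each of the five original densities is bounded above and below by constant multiples of a mixture of at most two normal densities with equal variances. This property survives translation and Gaussian weighting, with fixed constants, a fixed variance and a bounded distance between the two means. The central moments are thus bounded uniformly in $m$.
2. The two sources have equal expected variances, by symmetry.
3. For the types $M\otimes N$ and $\tilde B\otimes\tilde N$, the second weighted source has constant variance. The variance of the first is positive and continuous in $m$. It is not constant, since otherwise its cumulant generating function would be quadratic and $M$ or $\tilde B$ would be normal. Hence, for some $\delta>0$, the variances exceed $\delta$ and differ by at least $\delta$ with positive probability.

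The strong law of large numbers gives the claim. The last two facts also show that $\Pi^0$ and $\Pi^1$ are separable. For $p>2$, append the same independent normal sources to both models, with independent, bounded, continuously distributed variances. Rescale them within each model to equalize the expected variances, absorbing the scales into the mixing matrix.

Now draw the block laws independently from $\Pi^0$ or from $\Pi^1$. The observed sequence has the same unconditional law in both cases. By dominated convergence, an estimator consistent for every well separated sequence would, under this law, approach both $A_0^{-1}$ and $A_1^{-1}$ up to scaling and permutation of rows. This is impossible. ∎

*Proof of Theorem 10.* We may assume $r\ge2$. Draw $m\sim\mathcal N(0,1)$ and, independently, $w=\sqrt{1\pm\varepsilon}$ with equal probabilities. If $|m|>1$, let $\nu=\mathcal N(m,1)$. If $|m|\le1$, let $\nu$ be a probability measure with the same first $r$ moments as the signed measure

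$$
\tfrac{1+w}2\,\mathcal N(m,1)+\tfrac{1-w}2\,\mathcal N(-m,1). \tag{13}
$$

Such a choice exists for small $\varepsilon$. No nonzero nonnegative polynomial has zero expectation under $\mathcal N(m,1)$. The moment vectors of these laws, for $|m|\le1$, therefore form a compact subset of the interior of the convex hull of $\{(x,\dots,x^r):x\in\mathbb R\}$. A neighborhood of that subset lies in the convex hull of finitely many points of the curve. Thus $\nu$ can be chosen measurably on a fixed finite set.

The measure (13) has the form $h_m+wk_m$, with $h_m$ even and $k_m$ odd in $m$. In the expectation of its third tensor power, the odd powers of $w$ cancel, and $\mathbb Ew^2=1$. Up to degree $r$, a triple drawn from $\nu$ therefore has the joint moments of $\mathcal N(0,I_3+\mathbf 1\mathbf 1^\top)$.

Use independent copies of $\nu$ for all sources and blocks. Up to degree $r$, a source block has the moments of a centered Gaussian matrix with i.i.d. rows. These are unchanged by every orthogonal $A$.

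The central moments of $\nu$ are uniformly bounded. Its variance is $1+m^2(1-w^2)$ when $|m|\le1$, and one otherwise. By the strong law of large numbers and Fubini's theorem, almost every realized sequence of laws is well separated and has the asserted limits. ∎

*Proof of Theorem 11.* Take centered uniform sources whose variances alternate between $(1+\varepsilon,1-\varepsilon)$ and $(1-\varepsilon,1+\varepsilon)$. NSS-JD whitens by the average block covariance matrix. It then maximizes, over orthogonal matrices, the sum of the squared diagonal entries of the transformed block covariance matrices. Here the whitening matrix converges to a multiple of $I_2$.

For $s$ i.i.d. observations with variance $\lambda$ and fourth cumulant $\kappa$, the square of the unbiased sample variance has expectation $\frac{s+1}{s-1}\lambda^2+\kappa/s$. A uniform law has $\kappa=-6\lambda^2/5$. At the rotation through $\theta$, the criterion divided by $K$ therefore converges in probability to a positive multiple of

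$$
\text{const}-\frac{\sin^2(2\theta)}2\left\{\frac{4(s+1)}{s-1}\,\varepsilon^2-\frac{12}{5s}(1+\varepsilon^2)\right\}.
$$

The convergence is uniform in $\theta$, since the criterion is a trigonometric polynomial of fixed degree. For small $\varepsilon>0$ the expression in braces is negative. The limit is then maximized exactly at $\theta=\pi/4$ modulo $\pi/2$. ∎
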